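# Post-selection testing following general aggregate tests: finite-sample validity beyond Wald's test

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a group of effects is selected by an aggregate test, tests of the individual effects must be adjusted for the selection. Heller, Meir and Chatterjee proved that after Wald's test with known covariance, the $p$-value computed under the global null is valid whatever the other effects are. We extend this finite-sample guarantee to every aggregate test with a symmetric convex acceptance region, to general linear hypotheses, and to an estimated variance. Our $p$-value carries out the global-null calculation along the line spanned by the nuisance statistic. It is a ratio of two one-dimensional integrals, and it equals the global-null $p$-value for Wald's test. It yields a uniform improvement of the hybrid test, and for generic quadratic tests it has limiting power one at alternatives where no polyhedral test does. We also determine when the unmodified global-null $p$-value can be used. As the selection level tends to zero, its worst-case conditional type I error tends to the nominal level in an explicit exceptional family, and to one otherwise.

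## 1 Introduction

In many large studies single effects are too weak to be detected one at a time, so the analysis begins with an aggregate test for each group of effects. In genetics, for example, the rare variants of a gene are tested jointly with a quadratic statistic such as SKAT (Wu et al., 2011). Once a gene is selected, the investigator wants to know which variants are responsible. The same data serve both purposes, and the usual $p$-values are not valid given the selection. The same difficulty arises when $t$-tests are reported only after a significant $F$-test (Olshen, 1973).

Let $\hat\beta$ be a normal estimator of the effects $\beta=(\beta_1,\dots,\beta_m)'$ in one group. Given selection, the law of $\hat\beta_j$ depends on all of $\beta$. The standard remedy is to condition also on a statistic $W$ that is sufficient for the nuisance parameters (Fithian et al., 2014; Lee et al., 2016; see Neufeld et al., 2026, for a review). This was done for independent test statistics by Heller et al. (2018), for dependent statistics and quadratic aggregate tests by Heller, Meir and Chatterjee (2019, hereafter HMC), and for the $F$-test by McGough et al. (2025). The resulting polyhedral tests are exact, but conditioning on $W$ can cost much of the power.

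HMC therefore also proposed the global-null $p$-value, which conditions only on selection and is computed at $\beta=0$. Their Theorem 3.2 says that it is valid for every $\beta$ with $\beta_j=0$ if the covariance is known and selection is by Wald's test. Their Corollary G.1 makes the same statement for a symmetric linear test. For other quadratic tests, including SKAT, they give only a large-sample justification at fixed $\beta$. We know of no later finite-sample result for this $p$-value under such tests.

We extend their theorem by conditioning on the line spanned by $W$ and leaving the length of $W$ random. The resulting directional $p$-value is valid in finite samples after any test with a symmetric convex acceptance region, and it reduces to the global-null $p$-value for Wald's test. It can be combined with the polyhedral $p$-value at less than the Bonferroni cost, which improves the hybrid test of HMC even in the Wald case. Some modification of the global-null $p$-value is unavoidable: we show that it is valid for all contrasts and selection levels only for Wald's test, for linear tests, and for $m=2$.

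Conditioning on a direction is familiar from Loftus and Taylor (2015) and Yang et al. (2016). They fix the nuisance component entirely, together with the direction of the tested component, whereas we fix only the direction of the nuisance component. The proof then uses the classical single-crossing argument for monotone likelihood ratios. Sood (2024) applies monotone likelihood ratios after selection to the tested parameter.

The model is given in § 2. The new tests and their power are studied in § 3, and the global-null $p$-value in § 4. We close with a discussion in § 5. All proofs are in the appendices.

## 2 The set-up and the testing problem

Let $\hat\beta\sim N(\beta,\sigma^2\Sigma)$ in $\mathbb R^m$, with $\Sigma$ known and positive definite. We treat two cases. With *known variance*, $\sigma=\hat\sigma=1$. With *estimated variance*, $n\hat\sigma^2/\sigma^2\sim\chi^2_n$ independently of $\hat\beta$, where $n\ge2$. The group is selected on the event
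$$\mathcal S=\{\hat\beta/\hat\sigma\notin C\},$$
where $C=-C$ is closed and convex, and $t_1=\Pr_0(\mathcal S)\in(0,1)$. The subscript $0$ refers to $\beta=0$.

**Example 2.1.** A quadratic test has $C=\{b:b'Kb\le s\}$ with $K\ne0$ positive semidefinite. The choice $K=\Sigma^{-1}$ is Wald's test, or the $F$-test if the variance is estimated. A matrix $K$ of rank one gives a two-sided linear test. Intersections of such sets are also allowed, which covers the maximum test and minimum-$p$ combinations such as SKAT-O (Lee et al., 2012).

We wish to test $H:A\beta=0$, where $A$ is $d\times m$ of rank $d<m$. The main case is $H_j:\beta_j=0$. A $p$-value $\tilde P$ is *valid* if $\Pr_\beta(\tilde P\le\alpha\mid\mathcal S)\le\alpha$ for all $\alpha\in(0,1)$ and all parameter values satisfying $H$.

Write $Z=\Sigma^{-1/2}\hat\beta$ in orthonormal coordinates $(X,W)$. Here $X\in\mathbb R^d$ is the component in the range of $\Sigma^{1/2}A'$, and $W\in\mathbb R^k$, $k=m-d$, is the remainder. These are independent, and $H$ says that $EX=0$. Put
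$$\xi=X/D,\qquad U=W/D,$$
where $D=1$ for known variance and $D^2=|X|^2+n\hat\sigma^2$ for estimated variance. Under $H$, $\xi$ has a known law and is independent of $(D,W)$, hence of $U$.

An *unadjusted* $p$-value $P$ is a function of $\xi$ that is uniform under $H$. We call it *standard* if it rejects for large $|\xi|$, as the two-sided $z$- and $t$-tests and the $\chi^2$- and $F$-tests do. Define
$$q(u)=\Pr\nolimits_H(\mathcal S\mid U=u),\qquad J(p,u)=\Pr\nolimits_H(P\le p,\ \mathcal S\mid U=u).$$
Neither function involves an unknown parameter. The polyhedral and global-null $p$-values are
$$P'=\frac{J(P,U)}{q(U)},\qquad P_{GN}=\Pr\nolimits_0(P\le p\mid\mathcal S)\Big|_{p=P}.$$
The hybrid $p$-value of HMC is $2\min(P',P_{GN})$.

## 3 Testing following selection

### 3.1 The directional $p$-value

Let $R=|U|$, and let $\ell$ be the line through $0$ and $U$. Let $F$ be the law of $R$ at $\beta=0$. It is the law of $\chi_k$ for known variance, and of a ratio $\chi_k/\chi_{n+d}$ of independent variables for estimated variance. The function $q$ is even, so we may write $q_\ell(r)=q(r\omega)$ for either unit vector $\omega$ in $\ell$. Define
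$$P_{dir}=G_\ell(P),\qquad G_\ell(p)=\frac{\int\min\{p,\,q_\ell(r)\}\,dF(r)}{\int q_\ell(r)\,dF(r)}.\tag{3.1}$$
Lines on which the denominator vanishes have probability zero given $\mathcal S$, and we ignore them.

**Theorem 3.1.** *Let $C$, $A$ and $P$ be as in § 2, with known or estimated variance.*

*(i) $P_{dir}$ is valid.*

*(ii) If selection is by Wald's test or the $F$-test and $P$ is standard, then $P_{dir}=P_{GN}$.*

*(iii) If $d=1$ and $P$ is standard, then $\bar G_\ell\le G_\ell\le2\bar G_\ell$, where $\bar G_\ell(p)=\Pr_0(P\le p\mid\mathcal S,\ell)$.*

The proof is in Appendix A.

Theorem 3.2 of HMC is the case of (i) and (ii) with known variance and $d=1$. Any test of the form $P\le c_\ell$ that has level $\alpha$ given $\mathcal S$ and $\ell$ must satisfy $\bar G_\ell(c_\ell)\le\alpha$. By (iii), the closed form (3.1) is therefore within a factor of two of the best calibration of this kind.

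**Example 3.1.** *The quadratic setting.* Suppose that the variance is known, $\mathcal S=\{S>s\}$ with $S=\hat\beta'K\hat\beta$, the hypothesis is $\eta'\beta=0$ for a contrast $\eta\ne0$, and $P$ is standard. Put
$$\Lambda=\Sigma^{1/2}K\Sigma^{1/2},\qquad \rho=\Sigma^{1/2}\eta/|\Sigma^{1/2}\eta|,$$
so that $S=Z'\Lambda Z$ and $X=\rho'Z$. Let $\omega$ be the unit vector along $Z-X\rho$, and suppose that $\rho'\Lambda\rho>0$. Then
$$q_\ell(r)=\Phi(x_-)+1-\Phi(x_+),$$
where $x_-\le x_+$ are the roots of $(x\rho+r\omega)'\Lambda(x\rho+r\omega)=s$. If there is no real root, $q_\ell(r)=1$. Thus (3.1) requires no sampling from a truncated multivariate law.

Whenever we refer to the quadratic setting below, we rescale $K$ and $s$ so that the largest eigenvalue of $\Lambda$ is $1$. We write $V$ for its eigenspace and $\rho_V$ for the projection of $\rho$ on $V$. For fixed $\Lambda$, $t_1\to0$ is equivalent to $s\to\infty$.

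### 3.2 Hybrid tests

Like $P_{GN}$, the directional $p$-value is conservative when the other effects are large, and there $P'$ is preferable. The next theorem shows that a combination of the two need only be calibrated at $\beta=0$.

**Theorem 3.2.** *Let $\alpha\in(0,1)$. Let $c_\ell\in[0,1]$ and $a_\ell(r)\in[0,\alpha]$ be measurable and satisfy, on each line,*
$$\int\max\big\{\min(c_\ell,q_\ell),\ a_\ell\,q_\ell\big\}\,dF\le\alpha\int q_\ell\,dF.\tag{3.2}$$
*Then the test that rejects when $P\le c_\ell$ or $P'\le a_\ell(R)$ has level $\alpha$ given $\mathcal S$, at every parameter value satisfying $H$.*

**Corollary 3.1.** *(i) Fix $\delta\in(0,1)$, and let $r_\ell$ satisfy $\int_{r_\ell}^\infty q_\ell\,dF=\delta\int q_\ell\,dF$. Then the following $p$-value is valid:*
$$P_{sw}=\begin{cases}P_{dir}/(1-\delta),&R\le r_\ell,\\ \min\{P_{dir}/(1-\delta),\ P'\},&R>r_\ell.\end{cases}$$

*(ii) For each $\alpha$ there are finite thresholds $r^*_\ell$ such that the following test has level $\alpha$ given $\mathcal S$: reject if $2\min(P',P_{dir})\le\alpha$, or if $R>r^*_\ell$ and $P'\le\alpha$.*

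Both results are proved in Appendix A, where $r_\ell^*$ is given explicitly.

With $\delta=0.05$, $P_{sw}$ is never more than $5.3\%$ above $P_{dir}$, and it is at most $P'$ when $R$ is large. For Wald's test and standard $P$, the test in (ii) rejects whenever the hybrid test of HMC does, and the improvement is strict. Indeed, $\min(p,q)\ge pq$ gives $P_{dir}\ge P$, and for large $R$ we have $q(U)=1$ and $P'=P$. There the new test rejects at $P\le\alpha$, while the hybrid test needs $P\le\alpha/2$.

Since $P_{dir}$ and $P_{sw}$ are valid for each $H_j$, the procedure of Holm (1979) applied to either of them controls the conditional familywise error rate. Likewise, the procedure of Benjamini and Yekutieli (2001) controls the conditional false discovery rate.

**Remark 3.1.** The validity proofs use $C$ only through the fact that $q$ is even and nondecreasing along rays. For Wald's test with known variance this holds whatever the mean of $X$. The tests therefore apply to $\beta_j=b$ for every $b$, and inverting them gives confidence sets with conditional coverage at least $1-\alpha$ at every $\beta$. The idea of switching regimes is taken from HMC, whose Theorem 4.4 guarantees the coverage of their switching intervals at $\beta=0$ and asymptotically elsewhere.

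### 3.3 Power relative to the polyhedral tests

Leaving only the length of $W$ random is enough to change the limiting power.

**Theorem 3.3.** *In the quadratic setting, suppose that $\rho$ is not an eigenvector of $\Lambda$ and that $\rho_V\ne0$. Fix $\alpha\in(0,1)$ and $0<\epsilon<(\rho'\Lambda\rho)^{-1/2}$, and let $EZ=\epsilon\sqrt s\,\rho$. There is a unique $\theta\in(0,1)$ for which $z_*=\epsilon(I-\theta\Lambda)^{-1}\rho$ satisfies $z_*'\Lambda z_*=1$. Put $x_*=\rho'z_*$. As $t_1\to0$:*

*(i) $\Pr(P_{dir}\le\alpha\mid\mathcal S)\to1$, and the same holds for $P_{sw}$.*

*(ii) Any test that has level $\alpha$ given $\mathcal S$ and $W$ has power given $\mathcal S$ at most $\alpha^{1-\epsilon/x_*}+o(1)$, and $x_*>\epsilon$.*

The proof is in Appendix B.

Part (ii) covers all one-sided and two-sided polyhedral tests. By completeness of $W$, it also covers every test whose conditional size is exactly $\alpha$ throughout $H$. The alternatives in the theorem have their mean inside the acceptance region, so they describe effects that are selected only rarely.

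## 4 The global-null $p$-value following a quadratic test

We now ask whether the conditioning on $\ell$ can be dropped. In the quadratic setting, call $(\Lambda,\rho)$ *exceptional* if $\rho$ is an eigenvector of $\Lambda$, or if $\dim V=1$ and $\rho-\rho_V$ is an eigenvector of $\Lambda$. A pair is not exceptional when $\rho$ has nonzero components in three eigenspaces, which is the generic situation for $m\ge3$.

**Theorem 4.1.** *In the quadratic setting, for every $\alpha\in(0,1)$,*
$$\lim_{t_1\to0}\ \sup_{\beta:\,\eta'\beta=0}\Pr\nolimits_\beta(P_{GN}\le\alpha\mid\mathcal S)=\begin{cases}\alpha,&\text{if }(\Lambda,\rho)\text{ is exceptional},\\1,&\text{otherwise}.\end{cases}$$

The proof is in Appendix C.

The hybrid $p$-value of HMC is at most $2P_{GN}$, so its worst-case error also tends to one for every pair that is not exceptional. This does not contradict their large-sample argument, which holds $\beta$ fixed. It shows that the argument is not uniform in $\beta$, because rescaling $\Sigma$ by the sample size changes neither $(\Lambda,\rho)$ nor the supremum above.

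**Example 4.1.** Let $m\ge3$, $K=I$ and $\Sigma_{ij}=\varrho^{|i-j|}$ with $0<|\varrho|<1$, and test $\beta_1=0$. The matrix $\Sigma^{-1}$ is tridiagonal with nonzero off-diagonal entries, so none of its eigenvectors has first entry zero. Hence $\Lambda\propto\Sigma$ has simple eigenvalues, and $\rho\propto\Sigma^{1/2}e_1$ has a nonzero component in every eigenspace. The worst-case error of $P_{GN}$ tends to one, whereas $P_{dir}$ is valid and Theorem 3.3 applies.

The last theorem identifies all quadratic tests for which the result of HMC holds without modification.

**Theorem 4.2.** *In the quadratic setting, fix $\Sigma$ and $K$. Then $P_{GN}$ is valid for every contrast $\eta$ and every $t_1\in(0,1)$ if and only if $K$ is proportional to $\Sigma^{-1}$, or $K$ has rank one, or $m=2$.*

The proof is in Appendix D. Sufficiency of the first two conditions is due to HMC. The case $m=2$ and the necessity are new.

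## 5 Discussion

The finite-sample guarantee of HMC extends to all symmetric convex acceptance regions once the direction of the nuisance statistic is held fixed. For Wald's test the direction plays no role, which is why no conditioning is needed there. For a generic quadratic test, the nuisance parameter can push the selected data toward a part of the boundary where $|X|$ is larger than it typically is under the global null.

Several questions remain. We do not claim that the new tests are uniformly more powerful than the polyhedral test. Theorems 3.3 and 4.1 are limit statements, and we have not measured the gain in power or the excess error at the selection levels used in practice. We have also not addressed the Benjamini–Hochberg procedure for these $p$-values, or confidence sets after aggregate tests other than Wald's.

## A Proofs of Theorems 3.1 and 3.2

Assume $H$ throughout. By scale invariance take $\sigma=1$, and let $\mu=EW$.

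**Lemma A.1.** *The function $q$ is even, and each $q_\ell$ is nondecreasing.*

*Proof.* Since $t_1<1$, $C$ has nonempty interior. In the coordinates $(X,W)$ it is therefore the unit ball of a seminorm $\|\cdot\|_C$. The complement of $\mathcal S$ is $\{(\xi,U)\in\tilde C\}$, where
$$\tilde C=\{(x,u):\|(x,u)\|_C\le1\}$$
for known variance, and
$$\tilde C=\big\{(x,u):|x|\le1,\ \|(x,u)\|_C\le\sqrt{(1-|x|^2)/n}\big\}$$
for estimated variance. Both sets are convex and symmetric.

In the first case $\xi$ is standard normal. In the second it consists of $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+n}$, so its density is proportional to $(1-|x|^2)^{(n-2)/2}$ on the unit ball. In both cases its density $f$ is even and log-concave. Prékopa's (1973) theorem states that marginals of log-concave functions are log-concave. Hence
$$1-q(u)=\int 1_{\tilde C}(x,u)f(x)\,dx$$
is even and log-concave, and so it is nonincreasing along rays from the origin. ∎

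**Lemma A.2.** *For each $\mu$ there are positive nondecreasing functions $L_\ell$ such that, for all bounded measurable $h$,*
$$E_\beta\,h(R,\ell)=E_0\int h(r,\ell)L_\ell(r)\,dF(r).$$

*Proof.* At $\mu=0$, the length and direction of $U$ are independent, and the direction is uniform. For known variance, the likelihood ratio of $U$ is $e^{\mu'u-|\mu|^2/2}$. Averaging it over $u=\pm r\omega$ gives
$$L_\ell(r)=e^{-|\mu|^2/2}\cosh(r\mu'\omega).$$

For estimated variance, $D\sim\chi_{n+d}$ is independent of $W$. The density of $(U,D)$ at $(u,y)$ is a constant not depending on $\mu$ times
$$y^{n+m-1}\exp\{-y^2(1+|u|^2)/2+y\mu'u-|\mu|^2/2\}.$$
Integrating over $y$ and averaging over the two signs gives
$$L_\ell(r)=e^{-|\mu|^2/2}\,E\cosh\Big(\chi_{n+m}\,\frac{r\,\mu'\omega}{\sqrt{1+r^2}}\Big).$$
Both expressions are nondecreasing in $r$. ∎

**Proof of Theorem 3.2.** Fix $u=r\omega$ with $q(u)>0$. The function $J(\cdot,u)$ is continuous and nondecreasing, and $J(p,u)\le\min\{p,q(u)\}$. Given $U=u$, the event $P'\le a_\ell(r)$ is the event $P\le c'$, where $c'$ is the largest $p$ with $J(p,u)\le a_\ell(r)q(u)$. The conditional probability of selection and rejection is thus
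$$\max\{J(c_\ell,u),J(c',u)\}\le\max\{\min(c_\ell,q_\ell(r)),\ a_\ell(r)q_\ell(r)\}.$$
This bound on the probability is trivial if $q(u)=0$. Let $\Delta_\ell(r)$ be its right side minus $\alpha q_\ell(r)$. By Lemma A.2,
$$\Pr\nolimits_\beta(\text{reject},\mathcal S)-\alpha\Pr\nolimits_\beta(\mathcal S)\le E_0\int\Delta_\ell L_\ell\,dF,$$
and (3.2) says that $\int\Delta_\ell\,dF\le0$.

Let $r_1=\sup\{r\ge0:\alpha q_\ell(r)\le c_\ell\}$, with $r_1=0$ if the set is empty. For $r<r_1$, Lemma A.1 gives $\min(c_\ell,q_\ell)\ge\alpha q_\ell$, so $\Delta_\ell\ge0$. For $r>r_1$, both terms in the maximum are at most $\alpha q_\ell$, so $\Delta_\ell\le0$. If $r_1<\infty$, it follows that
$$\int\Delta_\ell L_\ell\,dF\le L_\ell(r_1)\int\Delta_\ell\,dF\le0.$$
If $r_1=\infty$, then $\Delta_\ell$ is nonnegative with nonpositive integral, so it vanishes $F$-almost everywhere. ∎

**Proof of Theorem 3.1.** (i) The function $G_\ell$ is continuous and nondecreasing, with $G_\ell(0)=0$ and $G_\ell(1)=1$. Let $c_\ell(\alpha)$ be the largest solution of $G_\ell(c)=\alpha$. Then $P_{dir}\le\alpha$ if and only if $P\le c_\ell(\alpha)$. Apply Theorem 3.2 with $a_\ell=0$.

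(ii) Here $\|(x,u)\|_C^2=(|x|^2+|u|^2)/s$. Given $U=u$, selection occurs when $|\xi|^2$ exceeds a threshold that depends only on $|u|$. This event and $\{P\le p\}$ are nested, so $J(p,u)=\min\{p,q(u)\}$. Also $q_\ell$ does not depend on $\ell$. Hence $G_\ell(p)=E_0J(p,U)/E_0q(U)=\Pr_0(P\le p\mid\mathcal S)$.

(iii) Write $\{P\le p\}=\{|\xi|\ge b\}$. Given $U=u$, the values of $\xi$ that are not selected form an interval, possibly empty. If it contains $[-b,b]$, then $J(p,u)=q(u)$. Otherwise it misses one of the two tails $(-\infty,-b)$ and $(b,\infty)$ entirely, and $J(p,u)\ge p/2$. In both cases
$$J(p,u)\le\min\{p,q(u)\}\le2J(p,u).$$
Average along $\ell$ under $\beta=0$, and divide by $\int q_\ell\,dF$. ∎

**Proof of Corollary 3.1.** (i) Take $c_\ell=c_\ell((1-\delta)\alpha)$ and $a_\ell(r)=\alpha1\{r>r_\ell\}$. Bounding the maximum in (3.2) by the sum gives $\{(1-\delta)\alpha+\delta\alpha\}\int q_\ell\,dF$.

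(ii) Take $c_\ell=c_\ell(\alpha/2)>0$. With $a_\ell\equiv\alpha/2$, the identity $\max(x,y)=x+y-\min(x,y)$ shows that the left side of (3.2) is
$$\alpha\int q_\ell\,dF-\int\min(c_\ell,\alpha q_\ell/2)\,dF.$$
The last integral is positive. Let $r^*_\ell$ be the smallest $r\ge0$ with
$$\frac\alpha2\int_r^\infty q_\ell\,dF\le\int\min(c_\ell,\alpha q_\ell/2)\,dF.$$
It is finite, and (3.2) still holds after $a_\ell$ is raised to $\alpha$ on $(r^*_\ell,\infty)$. ∎

## B Proof of Theorem 3.3

We first locate the selected data. Let $\mathcal E=\{z:z'\Lambda z\ge1\}$.

**Lemma B.1.** *Let $z_*'\Lambda z_*=1$, $0<\theta<1$ and $v=(I-\theta\Lambda)z_*$. Then*
$$|z-v|^2\ge|z_*-v|^2+(1-\theta)|z-z_*|^2\qquad\text{for all }z\in\mathcal E.\tag{B.1}$$
*If $EZ=\sqrt s\,v$, then $Z/\sqrt s\to z_*$ in probability given $S>s$, as $s\to\infty$.*

*Proof.* Inequality (B.1) follows from the identity
$$|z-v|^2-|z_*-v|^2=\theta(z'\Lambda z-1)+(z-z_*)'(I-\theta\Lambda)(z-z_*),$$
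which is the usual multiplier argument for a quadratic constraint (Moré and Sorensen, 1983). We use the fact that $\Pr(\chi^2_m\ge sy)=e^{-sy/2+o(s)}$ for $y>0$. By (B.1), for any $\gamma>0$,
$$\Pr(S>s,\ |Z/\sqrt s-z_*|\ge\gamma)\le\exp\big[-s\{|z_*-v|^2+(1-\theta)\gamma^2\}/2+o(s)\big].$$
The interior of $\mathcal E$ contains balls arbitrarily close to $z_*$, so $\Pr(S>s)\ge\exp\{-s|z_*-v|^2/2+o(s)\}$. The ratio tends to zero. ∎

**Proof of Theorem 3.3.** Use coordinates in which $\Lambda=\mathrm{diag}(\lambda_i)$. As $\theta$ runs over $[0,1)$, the sum $\epsilon^2\sum_i\rho_i^2\lambda_i/(1-\theta\lambda_i)^2$ increases strictly from $\epsilon^2\rho'\Lambda\rho<1$ to infinity, because $\rho_V\ne0$. This determines $\theta$, and
$$x_*=\epsilon\sum_i\frac{\rho_i^2}{1-\theta\lambda_i}>\epsilon.$$
Lemma B.1 with $v=\epsilon\rho$ gives $Z/\sqrt s\to z_*$ given $\mathcal S$. Since $\rho$ is not an eigenvector, $z_*$ is not parallel to $\rho$. Thus the plane $\Pi_\ell$ spanned by $\rho$ and $\ell$ converges in probability to the plane $\Pi_*$ spanned by $\rho$ and $z_*$.

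(i) The vector $\Lambda z_*=(z_*-\epsilon\rho)/\theta$ lies in $\Pi_*$ and is not parallel to $z_*$. So $z_*$ does not maximize $z'\Lambda z/|z|^2$ over $\Pi_*$. Choose a unit vector $e\in\Pi_*$ and $\gamma>0$ such that
$$1/(e'\Lambda e)<|z_*|^2-3\epsilon\gamma.\tag{B.2}$$

Under $\beta=0$ and given $\ell$, $|Z|^2\sim\chi^2_m$ is independent of $Z/|Z|$. The latter lies on the unit circle of $\Pi_\ell$, with density proportional to $|\sin\varphi|^{m-2}$, where $\varphi$ is its angle with $\rho$. By continuity, there is $c>0$ such that for all $\Pi_\ell$ near $\Pi_*$ the unit vectors satisfying (B.2) have probability at least $c$. For these lines,
$$\Pr\nolimits_0(\mathcal S\mid\ell)\ge c\Pr\{\chi^2_m\ge s(|z_*|^2-3\epsilon\gamma)\}.$$

Applying (B.1) to $z$ and to $-z$ gives $|z|^2\ge|z_*|^2+2\epsilon(|\rho'z|-x_*)$ on $\mathcal E$. Hence
$$\Pr\nolimits_0\{|X|\ge(x_*-\gamma)\sqrt s,\ \mathcal S\mid\ell\}\le\Pr\{\chi^2_m\ge s(|z_*|^2-2\epsilon\gamma)\}.$$
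The ratio of this bound to the previous one tends to zero. Under the alternative, with conditional probability tending to one, $\Pi_\ell$ is near $\Pi_*$ and $|X|\ge(x_*-\gamma)\sqrt s$. Therefore $\bar G_\ell(P)\to0$ in probability. By Theorem 3.1(iii), so do $P_{dir}$ and $P_{sw}$.

(ii) Given $\mathcal S$ and $W$, $X$ is normal with unit variance, restricted to the complement of $[x_-,x_+]$. By the Neyman–Pearson lemma it suffices to consider the conditional test that rejects for large $X$.

Under the weights $\rho_i^2$, the sequence $\lambda_i$ is not constant, so it has positive covariance with $(1-\theta\lambda_i)^{-1}$. That is, $\rho'\Lambda z_*>x_*\,\rho'\Lambda\rho>0$. The equation $(z_*+y\rho)'\Lambda(z_*+y\rho)=1$ has the simple roots $y=0$ and $y=-2\rho'\Lambda z_*/\rho'\Lambda\rho$. Hence, in probability,
$$x_+/\sqrt s\to x_*,\qquad x_-/\sqrt s\to x_*-2\rho'\Lambda z_*/\rho'\Lambda\rho<-x_*.$$

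Consider any sequence of values of $W$ with these limits. The branch $X<x_-$ then has vanishing conditional probability, both for $EX=0$ and for $EX=\epsilon\sqrt s$. By Mills' ratio, $\sqrt s(X-x_+)$ converges to an exponential law, with rate $x_*$ in the first case and $x_*-\epsilon$ in the second. The critical value on this scale tends to $-\log(\alpha)/x_*$, so the conditional power tends to $\alpha^{1-\epsilon/x_*}$. Bounded convergence completes the proof. ∎

## C Proof of Theorem 4.1

We begin with an exact result in the plane. Let $\phi$ be the standard normal density.

**Lemma C.1.** *Let $X\sim N(0,1)$ and $W\sim N(\nu,1)$ be independent. Let $Q\ne0$ be a positive semidefinite quadratic form on $\mathbb R^2$, and let $\mathcal S=\{Q(X,W)>s\}$ with $s\in\mathbb R$. Then for all $b\ge0$,*
$$\Pr\nolimits_\nu(|X|>b\mid\mathcal S)\le\Pr\nolimits_0(|X|>b\mid\mathcal S).$$

*Proof.* There is nothing to prove if $\nu=0$ or if $Q$ does not involve $W$. By symmetry take $\nu>0$. Completing the square gives, up to a null set, $\mathcal S=\{|W-\tau X|>h(|X|)\}$, where $\tau$ is a constant and $h\ge0$ is nonincreasing.

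Let $\kappa=\Pr_\nu(\mathcal S)/\Pr_0(\mathcal S)$. A shift of a centered normal law cannot increase the probability of a symmetric convex set (Anderson, 1955), so $\kappa\ge1$. For $t,h\ge0$ put
$$\psi(w)=\phi(w)\{e^{-\nu^2/2}\cosh(\nu w)-\kappa\},\qquad\Psi(t,h)=\int_{|w-t|>h}\psi(w)\,dw.$$
By central symmetry,
$$\Pr\nolimits_\nu(|X|>b,\mathcal S)-\kappa\Pr\nolimits_0(|X|>b,\mathcal S)=2\int_b^\infty\Psi(|\tau|x,h(x))\phi(x)\,dx.\tag{C.1}$$
We show that $\Psi(t,h)>0$ is preserved when $t$ decreases or $h$ increases.

*Decreasing $t$.* The even function $\psi$ is negative on an interval $(-w_0,w_0)$ and positive for $|w|>w_0$. It is increasing on $[0,w_0]$, where $-\psi$ is a product of two nonnegative decreasing functions. Suppose that $\Psi(t,h)>0$. Then $t-h<w_0$, since otherwise $\Psi(t,h)\le\int\psi=1-\kappa\le0$.

Now decrease $t$. As long as $t-h\ge-w_0$, we have $|t-h|\le\min(w_0,t+h)$, so
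$$\partial_t\Psi=\psi(t-h)-\psi(t+h)\le0.$$
Once $t-h<-w_0$, the interval $[t-h,t+h]$ contains $[-w_0,w_0]$, and $\Psi>0$.

*Increasing $h$.* For positive constants $c_1,c_2,c_3$ that do not depend on $h$,
$$-\partial_h\Psi=\phi(h)\big\{c_1\cosh((t+\nu)h)+c_2\cosh((t-\nu)h)-c_3\cosh(th)\big\}.$$
The coefficient of $h^{2i}/(2i)!$ in the braces is $c_1(t+\nu)^{2i}+c_2(t-\nu)^{2i}-c_3t^{2i}$. For $t>0$, dividing by $t^{2i}$ gives a convex sequence in $i$, which has at most two sign changes. For $t=0$ there is at most one.

By Descartes' rule for power series, the number of positive zeros, counted with multiplicity, is at most the number of sign changes of the coefficients (Pólya and Szegő, 1976, Part V). The expression in braces is also positive for large $h$. Hence there are $0\le h_1\le h_2<\infty$ such that $\Psi(t,\cdot)$ decreases on $[0,h_1]$, increases on $[h_1,h_2]$, and decreases strictly to $0$ on $[h_2,\infty)$. Since $\Psi(t,0)=1-\kappa\le0$, the set $\{h:\Psi(t,h)>0\}$ is a half-line.

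It follows that the integrand in (C.1) is positive on an initial interval, possibly empty, and nonpositive afterwards. Its integral over $[0,\infty)$ is zero by the choice of $\kappa$. So (C.1) is nonpositive for every $b$. ∎

**Preliminaries.** Let $\mu=EZ$, so that $H$ says $\rho'\mu=0$. For real $s$, write $\Gamma_\mu(b,s)=\Pr_\mu(|X|>b\mid S>s)$. The event $P_{GN}\le\alpha$ is $|X|\ge c_s$, where $\Gamma_0(c_s,s)=\alpha$. In particular, the supremum in the theorem is at least $\alpha$.

A noncentral $\chi^2_1$ variable has the law of a central one plus an independent nonnegative variable. We refer to this as the *noncentral decomposition*.

Let $g(t)=\Pr(\chi^2_1>t)$. For $t\ge0$,
$$g(t)=\sqrt{2/\pi}\;e^{-t/2}\,E(t+\chi^2_2)^{-1/2}.\tag{C.2}$$
Thus $-\log g(t)=t/2+O(\log t)$ as $t\to\infty$. Moreover, $g$ is a mixture of log-convex functions on $[0,\infty)$, so it is log-convex there. Since $g(0)=1$, this gives $g(t+u)\ge g(t)g(u)$ for $t,u\ge0$. The same inequality holds for $t<0$ by monotonicity.

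Let $T$ be a positive semidefinite quadratic form in $Z$ with largest eigenvalue $1$. By the noncentral decomposition, $T$ has the law of a $\chi^2_1$ variable plus an independent variable. Therefore
$$\Pr\nolimits_\mu(T>r-u)\le\Pr\nolimits_\mu(T>r)/g(u)\qquad\text{for all }\mu,\ r\text{ and }u\ge0.\tag{C.3}$$

We also need the classical limit law at $\mu=0$ (compare Zolotarev, 1961). Let $Z^\perp$ be the component of $Z$ orthogonal to $V$. For $t,y\ge0$, the ratio
$$\Pr(\chi^2_{\dim V}>s+y-t)/\Pr(\chi^2_{\dim V}>s)$$
tends to $e^{(t-y)/2}$ and is at most $1/g(t)$. The latter is integrable at $t=(Z^\perp)'\Lambda Z^\perp$, because the eigenvalues of $\Lambda$ on $V^\perp$ are less than $1$. By dominated convergence and rotation invariance within $V$, under $\mu=0$ and given $S>s$,
$$(Z/\sqrt s,\ Z^\perp,\ S-s)\ \Rightarrow\ (\Omega,\ \tilde Z,\ \chi^2_2).\tag{C.4}$$
The three limits are independent, $\Omega$ is uniform on the unit sphere of $V$, and $\tilde Z$ is centered normal on $V^\perp$ with covariance $(I-\Lambda)^{-1}$.

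**Pairs that are not exceptional.** We first find $z_\circ$ and $b$ such that
$$z_\circ'\Lambda z_\circ=1,\quad\rho'(I-\Lambda)z_\circ=0,\quad\rho'z_\circ>b,\quad\Pr(|\rho'\Omega|\ge b)<\alpha.\tag{C.5}$$
Let $e\in V$ be a unit vector with $\rho'e=|\rho_V|$. At least one of the following two cases holds.

In the first case, $\dim V\ge2$ and $\rho_V\ne0$. Then $|\rho'\Omega|$ has no atom at its maximum $|\rho_V|$. Take $z_\circ=e$, with $b$ slightly below $|\rho_V|$.

In the second case, $\rho$ has nonzero components in two eigenspaces other than $V$. Their eigenvalues differ, so some combination $y$ of these two components satisfies $\rho'y=1$ and $\rho'(I-\Lambda)y=0$. Take
$$z_\circ=(e+\gamma y)/\sqrt{1+\gamma^2y'\Lambda y}.$$
For small $\gamma>0$, $\rho'z_\circ=|\rho_V|+\gamma+O(\gamma^2)>|\rho_V|$. Choose $b$ strictly between $|\rho_V|$ and $\rho'z_\circ$.

Now project $z_\circ$ on the hyperplane orthogonal to $(I-\theta\Lambda)\rho$, and rescale the projection to a point $z_\theta$ with $z_\theta'\Lambda z_\theta=1$. Since $(I-\Lambda)\rho\ne0$, we have $z_\theta\to z_\circ$ as $\theta\uparrow1$. Fix $\theta\in(0,1)$ with $\rho'z_\theta>b$, and put
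$$\mu=\sqrt s\,(I-\theta\Lambda)z_\theta.$$
Then $\rho'\mu=0$, and by Lemma B.1, $X/\sqrt s\to\rho'z_\theta>b$ given $S>s$. By (C.4) and (C.5), $c_s\le b\sqrt s$ for large $s$. Hence $\Gamma_\mu(c_s,s)\to1$.

**Exceptional pairs with $\rho_V\ne0$.** Define
$$\tau_s(x)=\begin{cases}x/\sqrt s,&\rho\in V,\ \dim V\ge2,\\ x^2-s,&\rho\in V,\ \dim V=1,\\ x-|\rho_V|\sqrt s,&\rho\notin V.\end{cases}$$
By (C.4), under $\mu=0$ and given $S>s$, $\tau_s(|X|)$ converges in law to $|\rho'\Omega|$, $\chi^2_2-\tilde Z'\Lambda\tilde Z$ and $\rho'\tilde Z$, respectively. These laws are continuous, so the distribution functions converge uniformly. Also $c_s\to\infty$. We claim that
$$\limsup_{s\to\infty}\ \sup_{s'\le s}\Gamma_0(c_s,s')\le\alpha.\tag{C.6}$$

Given $\gamma>0$, choose $s_0>0$ beyond which the distribution functions are within $\gamma$ of their limit. For $s'\le s_0$,
$$\Gamma_0(c_s,s')\le\Pr(|X|>c_s)/\Pr\nolimits_0(S>s_0)\to0.$$
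For $s_0\le s'\le s$, the event $|X|>c_s$ implies $\tau_{s'}(|X|)>\tau_s(c_s)$, which has probability at most $\alpha+2\gamma$ given $S>s'$. This proves (C.6).

If $\rho\in V$, then $S-X^2$ is independent of $X$. Applying the noncentral decomposition to its terms shows that $\Gamma_\mu(c_s,s)$ is a mixture of values $\Gamma_0(c_s,s')$ with $s'\le s$. So (C.6) gives the result.

If $\rho\notin V$, the plane spanned by $\rho_V$ and $\rho-\rho_V$ is invariant under $\Lambda$. Condition on the component of $Z$ orthogonal to this plane. What remains is a planar problem with a threshold $s'\le s$. By Lemma C.1, its conditional rejection probability is at most its value at mean zero. The limit law of $\tau_s(|X|)$ is the same in the planar problem as in the full problem. Hence the proof of (C.6) applies to the planar probabilities too, and gives the result.

**Exceptional pairs with $\rho_V=0$.** Now $S=\lambda X^2+T$, where $\lambda<1$, $T$ is independent of $X$, and $T$ has largest eigenvalue $1$. By (C.4), $c_s$ tends to the upper $\alpha$-point of $|N(0,(1-\lambda)^{-1})|$. We claim that for each $u>0$,
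$$\limsup_{r\to\infty}\ \sup_\mu\frac{\Pr_\mu(T>r-u)}{\Pr_\mu(T>r)}\le e^{u/2}.\tag{C.7}$$
It suffices to consider sequences $(r,\mu)$ along which $\Pr_\mu(T>r)$ either stays away from zero or tends to zero.

In the first case the ratio tends to $1$. Indeed, write $T=\sum_i\lambda_iZ_i^2$. If $r-u<T\le r$, some term is at least $(r-u)/m$. Given the other coordinates, this confines the corresponding $Z_i$ to a set of length $O(r^{-1/2})$. Thus $\Pr_\mu(r-u<T\le r)\to0$ uniformly in $\mu$.

In the second case let $\zeta(r)=\Phi^{-1}(\Pr_\mu(T\le r))$, so that $\zeta(r)\to\infty$. Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the normal probability of a convex set is concave under Minkowski averages of convex sets. It shows that $\zeta$ is concave as a function of $\sqrt r$. Being increasing, $\zeta$ is then concave in $r$.

Put $y=\zeta(r)-\zeta(r-u)$. For each fixed integer $i\ge1$, concavity gives $\zeta(r-iu)\le\zeta(r)-iy$. By (C.3),
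$$\log\frac{1-\Phi(\zeta(r)-iy)}{1-\Phi(\zeta(r))}\le-\log g(iu).$$
By Mills' ratio, the case $i=1$ shows that $y\zeta(r)$ is bounded, and then the left side equals $iy\zeta(r)+o(1)$. Dividing by $i$ and letting $i\to\infty$ gives $\limsup y\zeta(r)\le u/2$. The logarithm of the ratio in (C.7) is $y\zeta(r)+o(1)$, so (C.7) follows.

Finally, take any sequence $s\to\infty$ with null means $\mu=\mu_s$, and put
$$f_s(u)=\Pr\nolimits_\mu(T>s-u)/\Pr\nolimits_\mu(T>s),\qquad u\ge0.$$
These functions are nondecreasing, and $1\le f_s\le1/g$. By Helly's theorem they converge pointwise along a subsequence to some $f$. By (C.7), $f(u)e^{-u/2}$ is nonincreasing.

Given $S>s$, $X$ has density proportional to $\phi(x)f_s(\lambda x^2)$. The bound $\phi(x)/g(\lambda x^2)$ is integrable, so the limiting density is proportional to $\phi(x)f(\lambda x^2)$. Its ratio to the $N(0,(1-\lambda)^{-1})$ density is nonincreasing in $|x|$. The limit of $\Gamma_\mu(c_s,s)$ along the subsequence is therefore at most $\alpha$. The sequence was arbitrary, so the proof is complete. ∎

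## D Proof of Theorem 4.2

If $K\propto\Sigma^{-1}$, validity follows from Theorem 3.1. If $m=2$ or $K$ has rank one, then $S$ is a quadratic form in $X$ and a single linear function of $W$, so Lemma C.1 applies.

Conversely, suppose that $m\ge3$, $\Lambda\ne I$ and $\Lambda$ has rank at least two. If $\Lambda$ has at least three distinct eigenvalues, or if $\dim V\ge2$, choose $\rho$ with a nonzero component in every eigenspace. The pair is not exceptional, and by Theorem 4.1, $P_{GN}$ is invalid for small $t_1$.

The remaining case is $\Lambda=\mathrm{diag}(1,\lambda,\dots,\lambda)$ with $0<\lambda<1$, in suitable coordinates. Take $X=Z_2$ and $\mu=\nu e_3$, so that $H$ holds. Let $B_i=\Pr(\chi^2_1+\lambda\chi^2_i>s)$, with independent summands, and let $N$ be Poisson with mean $\nu^2/2$. Weighting the $\chi^2_1$ density by its argument gives the $\chi^2_3$ density. The Poisson mixture representation of the noncentral $\chi^2$ law then gives, with $k=m-1$,
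$$E_\mu(X^2\mid S>s)=\frac{E\,B_{k+2+2N}}{E\,B_{k+2N}}.$$
The derivative of this ratio with respect to $\nu^2/2$ at $\nu=0$ is $(B_{k+4}B_k-B_{k+2}^2)/B_k^2$. We show that it is positive for large $s$.

Put $\tilde\lambda=\lambda/(1-\lambda)$ and $\tilde g(t)=e^{t/2}g(t)$, which is at most $1$ for all real $t$. Exponential tilting of $\chi^2_i$ gives
$$B_i=e^{-s/2}(1-\lambda)^{-i/2}\,E\,\tilde g(s-\tilde\lambda\chi^2_i).$$
The event $\tilde\lambda\chi^2_i>s/2$ has exponentially small probability. On its complement, use (C.2) and the expansion
$$(1-y)^{-1/2}=1+y/2+3y^2/8+O(|y|^3),$$
which is uniform on $y\le1/2$. Let $Y_i=\tilde\lambda\chi^2_i-\chi^2_2$, with independent terms. We obtain
$$\log B_i=c(s)-\frac i2\log(1-\lambda)+\frac{EY_i}{2s}+\frac{3\,\mathrm{Var}(Y_i)+2(EY_i)^2}{8s^2}+O(s^{-3}),$$
where $c(s)$ does not depend on $i$. Both $EY_i=\tilde\lambda i-2$ and $\mathrm{Var}(Y_i)$ are affine in $i$, so only $(EY_i)^2$ contributes to the second difference:
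$$\log\frac{B_{k+4}B_k}{B_{k+2}^2}=\frac{2\tilde\lambda^2}{s^2}+O(s^{-3}).$$

For large $s$ and small $\nu>0$, it follows that $E_\mu(X^2\mid S>s)>E_0(X^2\mid S>s)$. Hence $\Gamma_\mu(b,s)>\Gamma_0(b,s)$ for some $b>0$, and $P_{GN}$ is invalid at level $\alpha=\Gamma_0(b,s)$. ∎
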